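\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tTheta}{\tilde{\Theta}}

\title{Escaping Shallow Local Minima: A Proof by Average Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who wants to minimize a smooth nonconvex population risk $F$ can
usually evaluate only a rough surrogate $f$ with $\norm{F-f}_\infty\le\nu$.
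Jin, Liu, Ge and Jordan showed that a zero-th order variant of stochastic
gradient descent finds an $\epsilon$-second-order stationary point of $F$ with
polynomially many queries whenever $\nu\le O(\epsilon^{1.5}/d)$. We give a
short, self-contained proof. Over a long run, the average speed of the iterates
is at most five times the perturbation radius. Just after a visit to a point
that is not second-order stationary, the expected speed is several times
larger. Such points therefore cannot fill the run. The proof uses no
concentration inequality, and it never shows that leaving a saddle point
decreases the objective.

We keep the algorithm, the tolerance and the parameter scalings of the original
proof. That proof uses a perturbation radius $\tTheta(\epsilon/\sqrt d)$,
although the original statement prints $\tTheta(\epsilon)$. We show that the
printed radius works if the tolerance is lowered by one logarithmic factor, and
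that it can fail at the full tolerance.
\end{abstract}

\section{Introduction}

Sampling can turn a benign optimization problem into a rugged one. A population
risk $F$ on $\R^d$ is often smooth, while the empirical risk $f$ built from
finitely many examples may have corners and many shallow local minima. What
statistics supplies is a uniform bound $\norm{F-f}_\infty\le\nu$. One would
like to use this bound alone to reach an approximate local minimum of $F$ from
evaluations of $f$.

The main theorem of \citet[Theorem~7]{jlgj} says that this is possible for
$\nu\le O(\epsilon^{1.5}/d)$, where $\epsilon$ is the target accuracy. Their
algorithm, ZPSGD, is stochastic gradient descent on a Gaussian smoothing of
$f$, with a perturbation drawn from a small ball at each step. Its analysis has
many stages. A Taylor expansion of the Gaussian kernel controls the smoothed
Hessian, and sub-Gaussian bounds control the sampling error. An
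``improve or localize'' lemma converts movement into decrease of the objective.
An induction follows two noisy trajectories away from a saddle point, and a
volume computation bounds the set of perturbations that get stuck. Finally, the
decreases are added up, with a union bound over all escapes.

We ask: \textbf{Can the theorem be proved without accounting for the progress
made by each escape, and without tracking the sampling error along
trajectories?}

It can. The proof rests on two observations.
\begin{enumerate}
\item \emph{It suffices to measure speed.} One deterministic inequality bounds
the length of the whole path. Near a saddle point we then need only that the
path is long with probability $1/4$. Averaging gives constant success
probability from every starting point, and the Markov property amplifies it.
\item \emph{A small translation hardly changes the law of the perturbation.}
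Translating by the sampling error removes that error from the analysis.
Translating along a direction of negative curvature gives the probability
$1/4$ above.
\end{enumerate}
The whole argument consists of the four lemmas of Section~\ref{sec:overview}
and their proofs in Appendix~\ref{app:upper}. It invokes no earlier result on
saddle points or smoothing. Appendix~\ref{app:radius} concerns only the
correction to the printed radius and is not used in the proof.

\subsection{Related Work}

For nonconvex $F$, this problem was studied by \citet{zlc} using Langevin
dynamics. \citet{jlgj} obtained the tolerance $O(\epsilon^{1.5}/d)$ and a
nearly matching lower bound, which we do not revisit. The algorithm and the
plan of comparing the derivatives of $F$ with those of the smoothed $f$ are
theirs. \citet{gzl} use the same smoothing in a quantum algorithm. The gradient
formula for Gaussian smoothing is standard \citep{ns}, as is the device of
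splitting the heat semigroup to bound higher derivatives.

The idea that two trajectories separated along a direction of negative
curvature cannot both stay near a saddle point is due to \citet{jin17}, and we
use it. The simplest form of their analysis that we know is that of
\citet{jin21}. It retains the improve-or-localize lemma, the stuck region and
the decrease per escape, and its stochastic version requires further
concentration inequalities. \citet{yin} and \citet{ddd} treat inexact gradients
by carrying the error through the analysis. Combining these results with
smoothing would keep the stages that we remove.

Arguments in expectation appear in \citet{ge} and \citet{dklh}, where the
quantity bounded is the decrease of the objective. \citet{flz} isolate the role
of noise that puts little mass on thin sets. The overlap estimate for two balls
is familiar from the analysis of the ball walk \citep{ls}.

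\section{Preliminaries}

\paragraph{Notation}
The symbol $\norm{\cdot}$ is the Euclidean norm or the associated operator
norm, and $\norm{\cdot}_\infty$ is the supremum norm. A tilde in $\tO$ or
$\tTheta$ hides polylogarithmic factors. For a bounded measurable $u$ on
$\R^d$, put $u_\sigma(x)=\E\,u(x+z)$ with $z\sim\mathcal N(0,\sigma^2I)$.
Differentiating the Gaussian density shows that $u_\sigma$ is smooth and
\begin{equation}\label{eq:grad}
\nabla u_\sigma(x)=\sigma^{-2}\,\E[z\,u(x+z)].
\end{equation}

\paragraph{The objective}
A function is $\ell$-gradient Lipschitz if its gradient has Lipschitz constant
$\ell$, and $\rho$-Hessian Lipschitz if its Hessian has Lipschitz constant
$\rho$.

\begin{definition}
For a $\rho$-Hessian Lipschitz $F$, an \textbf{$\epsilon$-second-order
stationary point} ($\epsilon$-SOSP) is a point $x$ with
$\norm{\nabla F(x)}\le\epsilon$ and
$\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}$. We call every other
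point \textbf{bad}.
\end{definition}

As in the original proof, an algorithm \emph{finds} an $\epsilon$-SOSP when one
of its iterates is such a point.

\section{Main Results}

\begin{assumption}\label{assump}
The function $F:\R^d\to\R$ is $\ell$-gradient Lipschitz and $\rho$-Hessian
Lipschitz, with $\norm F_\infty\le B$. The function $f$ is measurable, with
$\norm{F-f}_\infty\le\nu$.
\end{assumption}

\subsection{Guarantee with polynomially many queries}

\begin{algo}[ZPSGD, \citealp{jlgj}]
Start at $x_0$. At step $t$, independently draw
$z_1,\dots,z_m\sim\mathcal N(0,\sigma^2I)$ and a uniform point $\xi_t$ of the
centered ball of radius $r$. Set
\[
g_t=\frac1{m\sigma^2}\sum_{i=1}^m z_i\,[f(x_t+z_i)-f(x_t)],
\qquad x_{t+1}=x_t-\eta(g_t+\xi_t).
\]
\end{algo}

\begin{theorem}[Upper bound]\label{thm:main}
Let $(F,f)$ satisfy Assumption~\ref{assump} with
$\nu\le\frac1{400d}\sqrt{\epsilon^3/\rho}$. Put
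$\Lambda=d(1+6B\ell/\epsilon^2)$ and $\chi=30+5\ln\Lambda$, and choose
\[
\sigma=\frac14\sqrt{\frac{\epsilon}{\rho d}},\quad
\eta=\frac1\ell,\quad
r=\frac{\epsilon}{5000\chi^2\sqrt d},\quad
N=\Big\lceil\frac{4B\ell}{r^2}\Big\rceil,\quad
m\ge\Big(\frac{40NBd^{3/2}}{\sigma r}\Big)^2 .
\]
For every $x_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, one
of the first $N\lceil\log_2(1/\delta)\rceil$ iterates of ZPSGD is an
$\epsilon$-SOSP of $F$. Thus
$\mathrm{poly}(d,B,\ell,\rho,1/\epsilon,\log(1/\delta))$ queries suffice.

If $\nu\le\frac1{800\chi d}\sqrt{\epsilon^3/\rho}$, the same conclusion holds
with $r=\epsilon/(5000\chi^2)$.
\end{theorem}

No hyperparameter depends on $\delta$, and no relation among
$B,\ell,\rho,\epsilon$ is assumed.

\subsection{The perturbation radius}

The first part of Theorem~\ref{thm:main} is Theorem~7 of \citet{jlgj}, with one
difference: their statement prints $r=\tTheta(\epsilon)$. Their proof
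(Appendix~A.3) runs perturbed SGD with target accuracy of order
$\epsilon/\sqrt d$, and their Appendix~H sets the radius to $\tTheta$ of the
target accuracy. The radius they analyze is therefore
$\tTheta(\epsilon/\sqrt d)$, the same as ours.

The second part of Theorem~\ref{thm:main} recovers the printed radius at the
cost of one logarithm in $\nu$. For large mini-batches, the regime of both
analyses, some cost is unavoidable.

\begin{proposition}[The printed radius can fail]\label{prop:radius}
Fix $c_1,c_2,c_3>0$. There are $\rho,\epsilon>0$ such that the following holds
along a sequence $d\to\infty$. Put $\ell=d^{1/100}$, $B=d$, $\eta=1/\ell$ and
$\sigma=c_1\sqrt{\epsilon/(\rho d)}$, and let
$(\ln d)^{-c_3}\le r/\epsilon\le(\ln d)^{c_3}$. Then there is a pair satisfying
Assumption~\ref{assump} with $\nu=c_2\sqrt{\epsilon^3/\rho}/d$ on which ZPSGD,
started at $0$ with any $m\ge d^7$, has only bad points among its first
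$d^{\ln d}$ iterates with probability $1-o(1)$.
\end{proposition}

\section{Overview of Analysis}\label{sec:overview}

Measure $x$ in units of $\sqrt{\epsilon/\rho}$ and function values in units of
$\sqrt{\epsilon^3/\rho}$. This preserves the algorithm and the parameter
formulas, so we may assume $\epsilon=\rho=1$. For a unit vector $v$, Taylor's
formula for $F(x\pm v)$ gives
\[
|\ip{\nabla F(x)}{v}|\le B+\tfrac16,\qquad
|\ip{v}{\nabla^2F(x)v}|\le4B+\tfrac13 .
\]
No point is bad if $B\le1/6$, so we also assume $B>1/6$. Then $|f|\le2B$ and
$\Lambda\ge d\ell$. These conventions and the parameters of
Theorem~\ref{thm:main} are in force here and in Appendix~\ref{app:upper}.

\paragraph{Reduction to exact gradients}
Write $\phi=f_\sigma$. Its first two derivatives are close to those of $F$.

\begin{lemma}[Smoothing]\label{lem:smooth}
At every point, $\norm{\nabla\phi-\nabla F}\le1/20$ and
$\norm{\nabla^2\phi-\nabla^2F}\le1/2$. If $\norm{x-y}\le R$, then
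$\norm{\nabla^2\phi(x)-\nabla^2\phi(y)}\le R+\min\{\sqrt d\,R,\ 64d\nu\}$.
\end{lemma}

The vector $g_t$ is an unbiased estimate of $\nabla\phi(x_t)$. Its error merely
translates the perturbation, which has little effect.

\begin{lemma}[Translation]\label{lem:shift}
Let $\xi$ be uniform in the centered ball of radius $r$, and let $e\in\R^d$.
The laws of $\xi$ and $\xi+e$ are at total variation distance at most
$d\norm e/r$.
\end{lemma}

It will therefore suffice to study the \emph{exact chain}
\begin{equation}\label{eq:chain}
x_{t+1}=x_t-\eta(\nabla\phi(x_t)+\xi_t).
\end{equation}

\paragraph{Two estimates of the speed}
Define the speed of a sequence at time $t$ as
$s_t=\norm{x_{t+1}-x_t}/\eta$. The upper estimate is deterministic.

\begin{lemma}[Slow on average]\label{lem:slow}
Let $\psi$ be $(3\ell/2)$-gradient Lipschitz with $|\psi|\le2B$. Suppose
$x_{t+1}=x_t-\eta(\nabla\psi(x_t)+e_t)$ with $\norm{e_t}\le\beta$. Then
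$\sum_{t<n}s_t\le5\beta n$ for every $n\ge4B\ell/\beta^2$.
\end{lemma}

For the lower estimate, put
\[
K=\lceil\ell\chi\rceil,\qquad Y_t=s_t+\frac1K\sum_{k=1}^Ks_{t+k}.
\]
The first term of $Y_t$ detects a large gradient, and the second detects
negative curvature.

\begin{lemma}[Fast after a bad point]\label{lem:fast}
If $\ell\ge1$ and $x_0$ is bad, the exact chain satisfies
$\P(Y_0>200r)\ge1/4$.
\end{lemma}

Thus $Y_t$ has conditional mean at least $50r$ whenever $x_t$ is bad, while
Lemma~\ref{lem:slow} bounds its time average by $20r$. The expected fraction of
bad iterates is at most $2/5$.

\appendix

\section{Proof of the upper bound}\label{app:upper}

\subsection{Properties of the smoothing and the perturbation}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
By \eqref{eq:grad},
$\norm{\partial_vu_\sigma}_\infty\le\norm u_\infty/\sigma$ for every unit
vector $v$. Smoothing at scale $\sigma$ is the composition of $k$ smoothings at
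scale $\sigma/\sqrt k$. Letting each one absorb one derivative gives, for unit
vectors $v_1,\dots,v_k$,
\[
\norm{\partial_{v_1}\cdots\partial_{v_k}u_\sigma}_\infty
\le(\sqrt k/\sigma)^k\norm u_\infty .
\]
Take $u=f-F$, and recall that $\sigma=1/(4\sqrt d)$ and $\nu\le1/(400d)$. The
first, second and third derivatives of $u_\sigma$ then have norm at most
$1/100$, $32d\nu\le2/25$ and $\sqrt d$, respectively.

The function $F_\sigma$ is $1$-Hessian Lipschitz, being an average of
translates of $F$. Since $\E z=0$, Taylor's formula gives
$\norm{\nabla F_\sigma-\nabla F}\le\frac12\E\norm z^2=1/32$. Also
$\norm{\nabla^2F_\sigma-\nabla^2F}\le\E\norm z\le1/4$. All three claims follow
from $\phi=F_\sigma+u_\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We may assume $\norm e\le r$. Both supports contain the centered ball of radius
$r-\norm e$, so the distance is at most
$1-(1-\norm e/r)^d\le d\norm e/r$.
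\end{proof}

\subsection{Properties of the speed}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Since $\nabla\psi(x_t)=(x_t-x_{t+1})/\eta-e_t$ and $\eta\ell=1$,
\[
\psi(x_t)-\psi(x_{t+1})
\ge\ip{\nabla\psi(x_t)}{x_t-x_{t+1}}-\tfrac34\eta s_t^2
\ge\eta\big(\tfrac14s_t^2-\beta s_t\big)
\ge\eta\beta(s_t-4\beta).
\]
The last step is $(s_t/2-2\beta)^2\ge0$. Summing gives
$\sum_{t<n}s_t\le4\beta n+4B\ell/\beta\le5\beta n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
If $\norm{\nabla F(x_0)}>1$, then always $s_0\ge1-1/20-r>200r$. Otherwise
$\lambda_{\min}(\nabla^2F(x_0))<-1$. By Lemma~\ref{lem:smooth}, the matrix
$A=I-\eta\nabla^2\phi(x_0)$ then has largest eigenvalue $a\ge1+\eta/2$ and no
eigenvalue below $-1/2$. In particular $\norm A=a$. Choose $e$ with $Ae=ae$ and
$\norm e=r/(2d)$.

Call a sequence $(\xi_0,\dots,\xi_K)$ of arbitrary vectors \emph{slow} if the
trajectory that it generates through \eqref{eq:chain} has $Y_0\le200r$. We
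claim that
\[
(\xi_0,\xi_1,\dots,\xi_K)\quad\text{and}\quad(\xi_0+e,\xi_1,\dots,\xi_K)
\quad\text{are never both slow.}
\]
This proves the lemma. For the random perturbations, the two probabilities of
being slow sum to at most $1$, and they differ by at most $1/2$ by
Lemma~\ref{lem:shift}. Each is therefore at most $3/4$.

Suppose both sequences are slow, with trajectories $x_k$ and $x_k'$. Note that
$\chi\le\eta K\le2\chi$. Up to time $K+1$, both trajectories stay within
distance $R=200\eta Kr\le400\chi r$ of $x_0$. On this ball,
Lemma~\ref{lem:smooth} gives, in either part of Theorem~\ref{thm:main},
\[
\eta\norm{\nabla^2\phi(x)-\nabla^2\phi(x_0)}
\le\eta\Big(\frac{0.08}{\chi}+\frac{0.08}{\chi}\Big)\le\frac1{3K}.
\]
We have $x_1-x_1'=\eta e$ and $x_{k+1}-x_{k+1}'=A_k(x_k-x_k')$ for
$1\le k\le K$, where $A_k$ is the average of $I-\eta\nabla^2\phi$ over the
segment from $x_k'$ to $x_k$. Thus $\norm{A_k-A}\le1/(3K)$, and expanding the
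product gives
\[
\norm{A_K\cdots A_1-A^K}\le\Big(a+\frac1{3K}\Big)^K-a^K
\le(\exp(1/3)-1)\,a^K\le\frac{a^K}2 .
\]
Applying this to the eigenvector $\eta e$ yields
\[
\frac{a^K}{2}\cdot\frac{\eta r}{2d}
\le\norm{x_{K+1}-x_{K+1}'}\le2R=400\eta Kr .
\]
Hence $a^K\le1600dK\le3200d\ell\chi\le96000\Lambda^2$, using
$d\ell\le\Lambda$ and $\chi\le30\Lambda$. But $1+\eta/2\ge(3/2)^\eta$ for
$0<\eta\le1$, so $a^K\ge(3/2)^\chi>10^5\Lambda^2$. This contradiction proves
the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The exact chain}
We first show that, from any $x_0$, the iterates $x_0,\dots,x_{N-1}$ of
\eqref{eq:chain} are all bad with probability at most $2/5$.

Suppose $\ell\ge1$. By Lemma~\ref{lem:smooth}, $\phi$ is
$(3\ell/2)$-gradient Lipschitz, so Lemma~\ref{lem:slow} applies with
$\psi=\phi$ and $\beta=r$. Also $K\le2\ell\chi\le N$. By
Lemma~\ref{lem:fast} and the Markov property,
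\[
50r\sum_{t<N}\P(x_t\text{ is bad})
\le\E\sum_{t<N}Y_t\le2\,\E\sum_{t<2N}s_t\le20rN .
\]
So for some $t<N$, the point $x_t$ is bad with probability at most $2/5$.

If $\ell<1$, the Hessian condition holds everywhere. Apply
Lemma~\ref{lem:slow} with $\psi=F$,
$e_t=\xi_t+\nabla\phi(x_t)-\nabla F(x_t)$ and $\beta=1/10$. Some $t<N$ has
$s_t\le1/2$, and then $\norm{\nabla F(x_t)}\le s_t+\beta<1$.

\paragraph{ZPSGD}
Given $x_t$, the vector $g_t$ has mean $\nabla\phi(x_t)$ by \eqref{eq:grad}.
Since $|f|\le2B$, its mean squared error is at most $16B^2d/(\sigma^2m)$.
Condition on $g_t$, apply Lemma~\ref{lem:shift} with
$e=g_t-\nabla\phi(x_t)$, and average. From any point, one step of ZPSGD and one
step of the exact chain differ in total variation by at most
\[
\frac dr\cdot\frac{4B\sqrt d}{\sigma\sqrt m}\le\frac1{10N}.
\]
The laws of their first $N$ iterates thus differ by at most $1/10$. From any
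starting point, the first $N$ iterates of ZPSGD are therefore all bad with
probability at most $1/2$. By the Markov property, the first $jN$ are all bad
with probability at most $2^{-j}$. Take $j=\lceil\log_2(1/\delta)\rceil$. Each
step uses $m+1$ queries, which gives the query bound. \qed

\section{A hard instance for the printed radius}\label{app:radius}

This section proves Proposition~\ref{prop:radius}; we no longer normalize
$\epsilon$ and $\rho$. The perturbations will drive one coordinate forward at
nearly constant speed, so that it serves as a clock. The error $f-F$ reads the
clock and applies a weak periodic force that stabilizes a saddle point.
Persistent currents in SGD are discussed by \citet{cs}, and stabilization by
periodic forcing is the principle of Kapitza's pendulum.

Besides textbook facts about sub-Gaussian sums and differential equations, we
use two results.
\begin{itemize}
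\item Every real square matrix with positive determinant is a product of six
real symmetric positive definite matrices \citep[\S4]{bal}.
\item A $1$-Lipschitz function of a uniform point in the unit ball of $\R^d$
deviates from its mean by more than $t$ with probability at most
$2\exp(-\Omega(dt^2))$ \citep[\S5.2]{ver}.
\end{itemize}

\subsection{A weak periodic force}

\begin{lemma}\label{lem:force}
For every $c>0$ there are an integer $k$, a diagonal $k\times k$ matrix $D$
with $\lambda_{\min}(D)=-1$ and $\norm D=3$, and a measurable function
$h:\R\times\R^k\to[-c,c]$, periodic and piecewise constant in its first
argument, with the following property. If $\bar h(\tau,\cdot)$ is the smoothing
of $h(\tau,\cdot)$ at scale $1$, then $0$ is a locally exponentially stable
equilibrium of
\begin{equation}\label{eq:ode}
\omega'(\tau)=-D\omega-\nabla_\omega\bar h(\tau,\omega).
\end{equation}
\end{lemma}

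\begin{proof}
Let $k$ be large and even, and let the entries of $D$ increase in equal steps
from $-1$ to $3$. We first stabilize $\omega'=-(D+H(\tau))\omega$ with a small
symmetric $H(\tau)$. Write the quarter turn of the plane as
$J=\exp(S_6)\cdots\exp(S_1)$, with fixed symmetric matrices $S_i$.

Divide time into rounds, each made of six intervals of length $k$. Pair the
coordinates as $(1,2),(3,4),\dots$ in odd rounds and as $(2,3),(4,5),\dots$ in
even rounds. Let $H$ be block diagonal and zero on unpaired coordinates. On a
pair where $D$ has mean entry $\mu$, set $D+H=\mu I-S_i/k$ during interval $i$.
Each block of $H$ is $O(1/k)$, so the Frobenius norm is
$\norm H_{\mathrm F}=O(k^{-1/2})$.

A round acts on a pair as $\exp(-6k\mu)J$, exchanging its two axes. In $2k$
rounds, each axis crosses every adjacent pair twice, rests once at each end,
and returns to its position. The rates it meets average to $1$ by symmetry. The
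map over one period is therefore diagonal with entries $\pm\exp(-12k^2)$, and
the linear system is exponentially stable.

It remains to realize $H$. For a standard Gaussian $z\in\R^k$, the matrices
$\E[u(z)(zz^\top-I)]$ with $u$ even and $|u|\le c$ form a compact convex set.
Its support function at a symmetric $Q$ is $c\,\E|X|$, where
$X=z^\top Qz-\operatorname{tr}Q$. Since $\E X^2=2\norm Q_{\mathrm F}^2$ and
$\E X^4\le15(\E X^2)^2$, H\"older's inequality gives
$\E|X|\ge\norm Q_{\mathrm F}/3$. The set thus contains every symmetric matrix
of Frobenius norm at most $c/3$. For large $k$, we can choose an even
$h(\tau,\cdot)$ with $\nabla_\omega^2\bar h(\tau,0)=H(\tau)$. Evenness gives
$\nabla_\omega\bar h(\tau,0)=0$, and stability follows by linearization.
\end{proof}

\subsection{The construction}

Apply Lemma~\ref{lem:force} with $c=c_2/(2c_1^2)$. Let $d=3n+1+k$ with
$n\to\infty$, and write $x=(p,y,w)\in\R^{3n}\times\R\times\R^k$. Define
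\[
W(p)=n^{-1/2}\sum_{i,j,l\le n}\pm\,p_i\,p_{n+j}\,p_{2n+l}.
\]
Choose the signs so that this trilinear form has norm bounded by an absolute
constant. Random signs work, by Hoeffding's inequality and a union bound over
nets of the three unit spheres. Let $\xi^p$ be the $p$-block of the
perturbation, and put
\[
M_2=\E\norm{\eta\xi^p}^2=\tTheta(\eta^2),\qquad
M_4=\E\norm{\nabla W(\eta\xi^p)}^2
=\frac{3n^2\eta^4r^4}{(d+2)(d+4)}=\tTheta(\eta^4).
\]
With a large absolute constant $C$, set $\alpha(y)=C+\sin y$,
$\lambda(y)=1+\cos y$, $V=\eta^2M_4/2$, and
\[
G(y)=\frac{M_2}{1-\eta^2\alpha(y)^2}+\eta^2M_4\lambda(y)^2,\qquad
P'(y)=\tfrac12\big(G(y)+3n\sigma^2\big)\cos y-V,\qquad P(0)=0 .
\]
Over a period, $\lambda^2\cos y$ has mean $1$, and $\cos y$ times any function
of $\sin y$ has mean $0$. Hence $P$ is periodic. For $\norm p,\norm w\le4$,
define
\begin{equation}\label{eq:hard}
F(p,y,w)=\tfrac12(\ell-\alpha(y))\norm p^2-\lambda(y)W(p)+P(y)
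+\tfrac12\ip{w}{Dw}.
\end{equation}

To extend $F$, replace the term $\frac12(\ell-C)\norm p^2$ by
$(\ell-C)\ell^2q(\norm p/\ell)$. Here $q$ is smooth, equals $t^2/2$ on $[0,1]$,
is constant on $[4,\infty)$, and satisfies $|q''|\le1$. Multiply each remaining
term involving $p$ or $w$ by a fixed smooth radial cutoff in that variable,
equal to $1$ up to radius $4$ and to $0$ beyond radius $5$. Provided
$d\sigma^2\le1/4$ and $d$ is large, these terms and $P$ have derivatives up to
order three bounded by an absolute constant independent of $C$. So for large
$C$, the function $F$ is $\ell$-gradient Lipschitz. It also satisfies
$|F|=O(\ell^3)\le d$, and it is $\rho_0$-Hessian Lipschitz for an absolute
constant $\rho_0$.

Take $\rho=\max\{\rho_0,c_1\}$ and $\epsilon=1/(4\rho)$. Then
$d\sigma^2\le1/4$ and $c\sigma^2=c_2\sqrt{\epsilon^3/\rho}/d$. Thus
\[
f(p,y,w)=F(p,y,w)+\sigma^2h(y/V,\,w/\sigma)
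\]
has the required error. Every point with $\norm w\le1$ is bad, because
$\lambda_{\min}(D)=-1<-\sqrt{\rho\epsilon}$.

\subsection{Proof of Proposition~\ref{prop:radius}}

We follow ZPSGD until time $d^{\ln d}$, or until $\norm{p_t}$ or $\norm{w_t}$
first exceeds $1$. The estimates will show that the latter does not happen.
Each probabilistic estimate below fails with probability at most
$\exp(-d^{\Omega(1)})$ per step, so all hold throughout with probability
$1-o(1)$. Note that $d^{-1/3}\le\eta^{33}$.

Each coordinate of $g_t-\nabla f_\sigma(x_t)$ is sub-Gaussian with parameter
$O(B/(\sigma\sqrt m))=O(d^{-2})$, so this vector has norm at most $1/d$. When
computing $\nabla F_\sigma(x_t)$, we may use \eqref{eq:hard} on all of $\R^d$,
at an exponentially small cost. Smoothing leaves $W$ unchanged and replaces
$\norm p^2$ by $\norm p^2+3n\sigma^2$. It changes $\alpha,\lambda,P$ and their
first derivatives by $O(\sigma^2)$. By \eqref{eq:grad}, the term containing $h$
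contributes $O(\sigma)$ to the $y$-derivative of $f_\sigma$.

\paragraph{The clock}
Evaluate $\alpha,\lambda,\lambda'$ at $y_t$. Put
$b_t=\eta(\alpha p_t+\lambda\nabla W(p_t))$ and
$\Delta_t=\norm{p_t}^2-G(y_t)$. The preceding facts and concentration on the
ball give the following identities, each up to an error $O(d^{-1/3})$:
\begin{gather*}
p_{t+1}=b_t-\eta\xi_t^p,\qquad
y_{t+1}-y_t=\eta\big[V+\tfrac12\Delta_t\cos y_t+\lambda'W(p_t)\big],\\
\norm{p_{t+1}}^2=\norm{b_t}^2+M_2,\qquad
W(p_{t+1})=W(b_t),\qquad
\norm{\nabla W(\eta\xi_t^p)}^2=M_4 .
\end{gather*}
Starting from $p_0=0$, induction gives $\norm{p_t}=\tO(\eta)$ and
$\norm{b_t}=\tO(\eta^2)$. Consequently
\[
\norm{\nabla W(p_{t+1})}^2=M_4+\tO(\eta^5),\qquad
W(p_{t+1})=(\eta\alpha)^3W(p_t)+\tO(\eta^7).
\]
The second relation yields $W(p_t)=\tO(\eta^7)$ for all $t$.

The crude bound $\Delta_t=\tO(\eta^2)$ gives $y_{t+1}-y_t=\tO(\eta^3)$. Since
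$G'=\tO(\eta^4)$, it follows that $G(y_{t+1})=G(y_t)+\tO(\eta^7)$. Expand
$\norm{b_t}^2$ using $\ip{p}{\nabla W(p)}=3W(p)$. For $t\ge1$ we obtain
\[
\Delta_{t+1}
=\eta^2\alpha^2\norm{p_t}^2+\eta^2\lambda^2M_4+M_2-G(y_t)+\tO(\eta^7)
=\eta^2\alpha^2\Delta_t+\tO(\eta^7).
\]
Hence $\Delta_t=\tO(\eta^7)$ for $t\ge4$. Since $V=\tTheta(\eta^6)$, the clock
$\tau_t=y_t/V$ satisfies $\tau_{t+1}-\tau_t=\eta(1+o(1))$, uniformly for
$t\ge4$.

\paragraph{The trap}
Put $\omega_t=w_t/\sigma$. With $\zeta\sim\mathcal N(0,\sigma^2/V^2)$, where
$\sigma/V=o(1)$, the update is
\[
\omega_{t+1}=\omega_t
-\eta\big[D\omega_t+\E_\zeta\nabla_\omega\bar h(\tau_t+\zeta,\omega_t)\big]
-\eta\xi_t^w/\sigma+o(\eta).
\]
The vectors $\xi_t^w/\sigma$ are independent, centered and sub-Gaussian with
parameter $\tO(1)$. So the terms $\eta\xi_t^w/\sigma$ sum to $O(\eta^{1/3})$
over any $O(1/\eta)$ consecutive steps. From time $4$ on, the recursion is thus
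an Euler scheme for \eqref{eq:ode} with vanishing step size and vanishing
accumulated perturbation. The vector field is uniformly Lipschitz in $\omega$
and has finitely many jumps per period. By Gr\"onwall's inequality, on any
clock interval of fixed length that begins with $\norm{\omega_t}\le1$, the
iterates follow the corresponding solution up to $o(1)$, uniformly in the
initial phase.

By Lemma~\ref{lem:force}, there are constants $\gamma\in(0,1)$ and $L$ with the
following property. A solution starting at any phase with norm at most $\gamma$
stays in the unit ball, and has norm at most $\gamma/2$ after time $L$. Since
$\omega_4=o(1)$, induction over successive clock intervals of length $L+o(1)$
gives $\norm{\omega_t}\le2$ throughout. Therefore $\norm{w_t}\le2\sigma<1$, and
all of the first $d^{\ln d}$ iterates are bad. \qed

\end{document}
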